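\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\allowdisplaybreaks
\newtheorem{thm}{\sc Theorem}[section]
\newtheorem{cor}{\sc Corollary}[section]
\newtheorem{prop}{\sc Proposition}[section]
\newtheorem{lem}{\sc Lemma}
\newtheorem{assum}{\sc Assumption}[section]
\theoremstyle{definition}
\newtheorem{rema}{\sc Remark}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\aff}{\operatorname{aff}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\title{Sharp Wilks Boundary of the Likelihood Ratio Test for a Poisson Graph}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Poisson directed acyclic graphs model directional relations among counts, and a set of such relations can be tested by a constrained likelihood ratio. Chen, Liu and Wang (2025) state chi-square and normal limits for this statistic. Their conditions require $o(n^{2/3})$ tested links and $o(n)$ true links, where $n$ is the sample size. In this article we find where the chi-square approximation actually ends. Under moment and separation conditions we expand the statistic as a chi-square term plus an explicit bias, with no bound on the total number of true links. Let $d_j\le n^{1-\varepsilon}$ testable links enter node $j$, and let $D=\sum_jd_j=o(n^2)$. For weakly dependent graphs of bounded in-degree, the approximation holds if and only if $\sum_jd_j^3=o(n^2\sqrt D)$. It thus holds for every regular hypothesis with $D=o(n^{4/5})$, and up to $D=o(n^2)$ when the $d_j$ are bounded. Both exponents are sharp. The first exceeds the exponent $2/3$, known to be sharp for logistic regression, because the leading part of the Bartlett bias cancels in the Poisson likelihood.

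\textbf{Keywords:} Poisson directed acyclic graph, Constrained likelihood ratio test, Wilks phenomenon, Bartlett correction, Phase transition.
\end{abstract}

\section{Introduction}
A directed acyclic graph (DAG) records which variables act directly on which others. In a large network of counts one often asks whether a whole group of links is absent, such as all links from one module to another. Both the group and the rest of the network may contain more links than there are observations. This paper determines how large the group can be before the usual calibration of the likelihood ratio test fails.

Constrained likelihood estimation of a DAG was developed by Yuan et al.\ (2019), following Shen et al.\ (2012). Li et al.\ (2020) introduced the constrained likelihood ratio test for Gaussian DAGs. Li et al.\ (2023) treated interventions and singled out the regular hypotheses, whose testable links can all be added to the true graph without forming a cycle. The closest work is Chen et al.\ (2025), on Poisson DAGs. With $p$ nodes, true links $E^0$ and testable links $D^0$, their Theorem 3.1 states chi-square and normal limits under
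\begin{equation}\label{old}
|D^0|^{1/2}\,|E^0\cup D^0|\,\log p=o(n).
\end{equation}
This forces $|D^0|=o(n^{2/3})$ and $|E^0|=o(n)$.

The exponent $2/3$ is familiar outside graphical models. Portnoy (1988) obtained it as a sufficient condition for exponential families. Chardon et al.\ (2026) showed that it is exact for logistic regression with Gaussian design at the zero parameter. He et al.\ (2021) found exact boundaries for Gaussian mean and covariance tests, and Sur et al.\ (2019) showed that the chi-square law must be rescaled in logistic regression when the dimension is proportional to $n$. In fixed dimension, the bias of the statistic in a generalized linear model is given by the Bartlett formula of Cordeiro (1983). We know of no earlier exact boundary for Poisson DAGs, or for Poisson regression with random design.

In this work we replace \eqref{old} by a condition on the in-degrees of the tested nodes, and we prove that the new condition is necessary in a broad class of models. Three facts make this possible. A wrong graph differs from the true model at few nodes, so graph selection need not pay for all links. The contributions of the nodes form a martingale after centring, so only their biases accumulate. Finally, at a node with $k$ parameters the bias of order $k^2/n$ cancels under weak dependence, leaving $k/n+k^3/n^2$. We prove this for all $k\le n^{1-\varepsilon}$ by evaluating the likelihood at an explicit approximate maximizer, whose exponential moments are known exactly.

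The article proceeds as follows. Section 2 sets out the model. Section 3 gives the expansion of the statistic and the boundary. Section 4 verifies the assumptions for concrete graphs, and Section 5 concludes. All proofs are in the Appendix.

\section{Poisson Directed Acyclic Graph}
Let $V_j$ be the parent set of node $j$ in a DAG on $\{1,\dots,p\}$. The law $P_\beta$ of $X=(X_1,\dots,X_p)$ is the product of the conditional laws
\begin{equation}\label{model}
X_j\mid X_{V_j}\sim\text{Poisson}(\lambda_j),\qquad \log\lambda_j=\beta_{0j}+\sum_{i\in V_j}\beta_{ij}X_i .
\end{equation}
For $n$ independent observations $X_{h\cdot}=(1,X_{h1},\dots,X_{hp})$, the log-likelihood is
\[
l(\beta)=\sum_{j=1}^pl_j(\beta_{\cdot j}),\qquad
l_j(\beta_{\cdot j})=\sum_{h=1}^n\big[X_{hj}X_{h\cdot}\beta_{\cdot j}-\exp(X_{h\cdot}\beta_{\cdot j})-\log X_{hj}!\big].
\]
Write $E(\beta)=\{(i,j):i\ge1,\ \beta_{ij}\ne0\}$. The true parameter is $\beta^0$, with $E^0=E(\beta^0)$. From now on $V_j$ and $\lambda_j$ refer to $\beta^0$. For acyclic $E(\beta)$, let
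\[
\aff(\beta)=\sum_x\{P_\beta(x)P_{\beta^0}(x)\}^{1/2},
\]
which is one minus the squared Hellinger distance.

The dimension $p\ge2$, the parameter $\beta^0$ and the hypothesis may depend on $n$. The positive constants $c,C,C_r,\varepsilon$ do not. We write $|\cdot|$ for cardinality or Euclidean norm, $|\cdot|_\infty$ for the largest absolute entry, $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|_r$ for the $L^r$ norm of a random variable.

\section{Likelihood Ratio Test for Linkages}
\subsection{Test of Graph Linkages}
For a set $F$ of ordered pairs of distinct nodes, consider
\[
H_0:\ \beta_{ij}=0\text{ for all }(i,j)\in F\quad\text{versus}\quad H_a:\ \text{not }H_0 .
\]
As in Chen et al.\ (2025), take $\kappa=|E^0\setminus F|$. The statistic is $lr=\max_{\mathcal B_a}l-\max_{\mathcal B_0}l$, where
\[
\mathcal B_a=\{\beta: E(\beta)\text{ acyclic},\ |E(\beta)\setminus F|\le\kappa,\ |\beta|_\infty\le n\},\qquad
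\mathcal B_0=\{\beta\in\mathcal B_a:\beta_F=0\}.
\]
The bound $|\beta|_\infty\le n$ makes these sets compact. Chen et al.\ replace each indicator $\mathbb I(\beta_{ij}\neq0)$ in the constraints by $\min(|\beta_{ij}|/\tau,1)$. As $\tau\downarrow0$, the relaxed compact sets decrease to $\mathcal B_a$ and $\mathcal B_0$. The relaxed statistic is therefore $lr+o_P(1)$ for all sufficiently small $\tau=\tau_n$.

A link $(i,j)\in F$ is testable if $E^0\cup\{(i,j)\}$ is acyclic. Let $D^0$ be the set of testable links, and put
\[
D=|D^0|,\quad D_j=\{i:(i,j)\in D^0\},\quad d_j=|D_j|,\quad k_j=1+|V_j|+d_j,\quad T=\{j:d_j\ge1\}.
\]
Let $f_j$ be the number of links of $F$ entering $j$, and let $J_0$ be the set of nodes entered by a link of $F\setminus D^0$. Define
\[
K(m)=\max_{|J|\le2m}\ \sum_{j\in J\cup J_0}(1+|V_j|+f_j).
\]

\begin{assum}[Local degree of separation]\label{asep}
Every $\beta\in\mathcal B_a$ with $m=|E^0\setminus E(\beta)|\ge1$ satisfies $-\log\aff(\beta)\ge15K(m)\log(np)/n$.
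\end{assum}

\begin{assum}[Restriction of the index set]\label{aind}
The graph $E^0\cup D^0$ is acyclic, $D\le n^C$, and $k_j\le n^{1-\varepsilon}$ for all $j\in T$.
\end{assum}

\begin{assum}[Moments]\label{amom}
We have $|\beta^0|_\infty\le C$, and $\|\lambda_j\|_r\le C_r$ for all $j$ and all $r\ge2$. For $j\in T$, every affine function $A=\theta_0+\sum_{i\in V_j\cup D_j}\theta_iX_i$ satisfies
\[
\|A\|_r\le C_r(\E\lambda_jA^2)^{1/2}\quad(r\ge2),\qquad \E\lambda_jA^2\ge|\theta|^2/n .
\]
\end{assum}

Next we define the bias. For $j\in T$ and $S\in\{V_j,V_j\cup D_j\}$, put $k=1+|S|$. Let $x\in\mathbb R^k$ be a linear transform of $(1,X_S)$ such that $\E\lambda_jxx^\top=I_k$. It is unique up to an orthogonal map. Set
\begin{gather*}
\alpha=\|\E\lambda_jx^{\otimes3}\|_F^2,\qquad
\gamma=\min_{\theta}\E\lambda_j(|x|^2-\theta^\top x)^2,\qquad
\eta=\E\lambda_j^2|x|^6,\\
b(j,S)=\frac{\alpha}{6n}-\frac{\gamma}{4n}+\frac{\eta}{6n^2},\qquad
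a(j,S)=\frac{k+\alpha+\gamma}{n}+\frac{k^3}{n^2},\\
b_n=\sum_{j\in T}\{b(j,V_j\cup D_j)-b(j,V_j)\},\qquad
a_n=\sum_{j\in T}\{a(j,V_j\cup D_j)+a(j,V_j)\}.
\end{gather*}
The term $b(j,S)$ is a population form of Cordeiro's Bartlett term, and $a(j,S)$ bounds its order.

\begin{thm}[Sampling distribution of $lr$ under $H_0$]\label{t1}
Suppose that Assumptions \ref{asep}--\ref{amom} and $H_0$ hold, and let $n\to\infty$.
\begin{itemize}
\item[(i)] If $D=0$, then $P(lr=0)\to1$.
\item[(ii)] If $D\ge1$, then
\begin{equation}\label{exp}
2lr=Q_n+b_n+O_P\big(\sqrt{a_n}+n^{-\varepsilon/3}a_n\big)+o_P(\sqrt D),
\end{equation}
where $\sup_t|P(Q_n\le t)-P(\chi^2_D\le t)|\to0$.
\end{itemize}
\end{thm}

The degrees of freedom can be estimated. Let $\hat E^0$ be the link set of a maximizer over $\mathcal B_0$. Let $\hat D^0$ consist of the links of $F$ that are testable with $\hat E^0$ in place of $E^0$.

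\begin{cor}[Substitution of $D^0$ by $\hat D^0$]\label{c1}
Under the assumptions of Theorem \ref{t1}, $P(\hat D^0=D^0)\to1$.
\end{cor}

\subsection{Boundary of the Chi-square Approximation}
For $D\ge1$ we ask when
\begin{equation}\label{W}
\sup_t|P(2lr\le t)-P(\chi^2_D\le t)|\to0 .
\end{equation}
For fixed $D$ this says $2lr\xrightarrow{d}\chi^2_D$. For $D\to\infty$ it says $(2D)^{-1/2}(2lr-D)\xrightarrow{d}N(0,1)$. These are the two limits in Theorem 3.1 of Chen et al.\ (2025).

\begin{assum}[Weak dependence]\label{adep}
For $j\in T$, $S=V_j\cup D_j$ and every symmetric matrix $M$, the vector $x$ satisfies $\|x^\top Mx-\E x^\top Mx\|_4\le C\|M\|_F$.
\end{assum}

\begin{thm}[Sharp boundary for testing linkages]\label{t2}
Suppose that Assumptions \ref{asep}--\ref{amom} and $H_0$ hold, and that $D\ge1$.
\begin{itemize}
\item[(i)] If $\sum_{j\in T}k_j^2/n=o(\sqrt D)$, then \eqref{W} holds.
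\item[(ii)] If Assumption \ref{adep} holds and $\sum_{j\in T}(k_j/n+k_j^3/n^2)=o(\sqrt D)$, then \eqref{W} holds.
\item[(iii)] Suppose that Assumption \ref{adep} holds, $|V_j|\le Cd_j$ for $j\in T$, and $D=o(n^2)$. Then \eqref{W} holds if and only if
\begin{equation}\label{sharp}
\frac{\sum_jd_j^3}{n^2\sqrt D}\to0 .
\end{equation}
If this ratio tends to infinity, the chi-square test at any fixed level rejects $H_0$ with probability tending to one.
\item[(iv)] Suppose that every endpoint of a link in $F$ is an isolated node of the true graph with rate one. Put $\ell_n=(D/n+\sum_jd_j^3/n^2)/\sqrt D$. Then \eqref{W} holds if and only if $\ell_n\to0$. If $\ell_n\to\ell\in(0,\infty)$, then
\[
(2D)^{-1/2}(2lr-D)\xrightarrow{d}N\big(\ell/(6\sqrt2),\,1\big).
\]
\end{itemize}
\end{thm}

Since $\sum_jd_j^3\le D^3$, condition \eqref{sharp} holds whenever $D=o(n^{4/5})$. Part (iv) shows that $D=o(n^2)$ cannot be removed from (iii). Table \ref{tab} lists three shapes of hypothesis.

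\begin{table}[ht]
\centering
\caption{\label{tab}Admissible $D$ under Assumptions \ref{asep}--\ref{adep} with bounded true in-degrees. The first two ranges in the last column are exact for every such model. The third is exact in the setting of Theorem \ref{t2}(iv).}
\medskip
\begin{tabular}{lcc}
\toprule
Testable links & Condition \eqref{old}, at best & Theorem \ref{t2}\\
\midrule
All enter one node & $o((n/\log p)^{2/3})$ & $o(n^{4/5})$\\
Complete DAG on a set of nodes & $o((n/\log p)^{2/3})$ & $o(n^{4/3})$\\
Bounded $d_j$ & $o((n/\log p)^{2/3})$ & $o(n^{2})$\\
\bottomrule
\end{tabular}
\end{table}

\begin{rema}[The cancellation]
The Bartlett term contains $|\E\lambda_j|x|^2x|^2/(4n)$, which comes from third cumulants, and $-\E\lambda_j|x|^4/(4n)$, which comes from fourth cumulants. Each has order $k^2/n$. They carry the same weight $\lambda_j$ because all Poisson cumulants are equal, so they add up to $-\gamma/(4n)$. The intercept then absorbs the mean of $|x|^2$, and weak dependence gives $\gamma=O(k)$.
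\end{rema}

\begin{rema}[Comparison of assumptions]
Under Assumption \ref{adep}, condition \eqref{old} implies the condition in (ii) whenever $\max_j|V_j|=O(\sqrt n)$. Indeed, $\sum_{T}k_j\le|E^0|+2D$ and $\sum_Tk_j^3\le C(n|E^0|+D^3)$.

The other assumptions are not nested with those of Chen et al. They require a squared Hellinger distance of order at least $(|E^0|+|F|)/n$, which is impossible when $|E^0|+|F|\gg n$. As $K(m)\le3(|E^0|+|F|)$, Assumption \ref{asep} asks for at most a logarithmic factor more, and it can hold for arbitrarily large $E^0$ (Proposition \ref{p2}). Assumption \ref{amom} is a population condition. It replaces their eigenvalue condition on the full sample Gram matrix, which forces $p\le n$.
\end{rema}

\begin{rema}[Acyclicity of $E^0\cup D^0$]
This is the regularity condition of Li et al.\ (2023). Chen et al.\ do not state it, but it cannot be omitted. Take two independent nodes of rate one and $F=\{(1,2),(2,1)\}$, so that $D=2$. Then $2lr$ is the larger of two asymptotically $\chi^2_1$ statistics. For large $t$ this gives $\limsup P(2lr>t)\le2P(\chi_1^2>t)<P(\chi_2^2>t)$.
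\end{rema}

\section{Examples}
The first result covers chains of any length, and graphs of bounded degree and depth.

\begin{prop}[Moments and weak dependence]\label{p1}
Suppose that $|\beta^0|_\infty\le C$, that $\beta^0_{ij}\le0$ for $i\ge1$, and that the true graph has bounded degree. Suppose that each connected component either is a directed path or has no directed path longer than $C$. If $\max_{j\in T}k_j=o(n)$, then Assumptions \ref{amom} and \ref{adep} hold for large $n$.
\end{prop}

Assumption \ref{asep} is void when $E^0=\emptyset$. It can also hold when $E^0$ is very large.

\begin{prop}[Separation with any number of true links]\label{p2}
Let $E^0$ consist of any number of vertex-disjoint links with coefficient $-1/2$, and let all intercepts be zero. Suppose that $H_0$ holds and $E^0\cup F$ is acyclic. Then Assumption \ref{asep} holds for large $n$ if
\[
(1+|F|)\log(np)=o(n)\qquad\text{or}\qquad(1+\max_jf_j)^2\log(np)=o(n).
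\]
\end{prop}

For instance, take such a graph with $p=n^{10}$ nodes and $\lfloor p/2\rfloor$ links. The chi-square test is valid for $o(n^{4/5})$ links into one node, and for $o(n^2)$ links with bounded $f_j$. It is invalid for $\lfloor cn^{4/5}\rfloor$ links into one node, for every $c>0$.

\section{Conclusion}
We have expanded the constrained likelihood ratio of a Poisson DAG when each tested node has up to $n^{1-\varepsilon}$ parameters. Under weak dependence the expansion gives an exact condition for the chi-square calibration, in terms of how the tested links are spread over the nodes. Like the theorem that they extend, the results concern global maximizers with the correct $\kappa$ and a separated true graph. Irregular hypotheses and pathway tests are not treated.

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}
Chardon, H., R. Pathak and N. Zhivotovskiy (2026). Beyond modern asymptotics for log-likelihood ratios in logistic regression. arXiv:2608.02507.

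Chen, S., X. Liu and S. Wang (2025). Likelihood ratio test for Poisson graph. arXiv:2506.18778.

Cordeiro, G. M. (1983). Improved likelihood ratio statistics for generalized linear models. \emph{J. R. Stat. Soc. B} 45, 404--413.

Erd\H{o}s, L., A. Knowles and H.-T. Yau (2013). Averaging fluctuations in resolvents of random band matrices. \emph{Ann. Henri Poincar\'e} 14, 1837--1926.

He, Y., B. Meng, Z. Zeng and G. Xu (2021). On the phase transition of Wilks' phenomenon. \emph{Biometrika} 108, 741--748.

Last, G. and M. Penrose (2017). \emph{Lectures on the Poisson Process}. Cambridge University Press.

Li, C., X. Shen and W. Pan (2020). Likelihood ratio tests for a large directed acyclic graph. \emph{J. Amer. Statist. Assoc.} 115, 1304--1319.

Li, C., X. Shen and W. Pan (2023). Inference for a large directed acyclic graph with unspecified interventions. \emph{J. Mach. Learn. Res.} 24(73), 1--48.

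Pinelis, I. (1994). Optimum bounds for the distributions of martingales in Banach spaces. \emph{Ann. Probab.} 22, 1679--1706.

Portnoy, S. (1988). Asymptotic behavior of likelihood methods for exponential families when the number of parameters tends to infinity. \emph{Ann. Statist.} 16, 356--366.

Rotar', V. I. (1979). Limit theorems for polylinear forms. \emph{J. Multivariate Anal.} 9, 511--530.

Shen, X., W. Pan and Y. Zhu (2012). Likelihood-based selection and sharp parameter estimation. \emph{J. Amer. Statist. Assoc.} 107, 223--232.

Sur, P., Y. Chen and E. J. Cand\`es (2019). The likelihood ratio test in high-dimensional logistic regression is asymptotically a rescaled chi-square. \emph{Probab. Theory Related Fields} 175, 487--558.

Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.} 12, 389--434.

Wong, W. H. and X. Shen (1995). Probability inequalities for likelihood ratios and convergence rates of sieve MLEs. \emph{Ann. Statist.} 23, 339--362.

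Wu, W. B. (2005). Nonlinear system theory: another look at dependence. \emph{Proc. Natl. Acad. Sci. USA} 102, 14150--14154.

Yuan, Y., X. Shen, W. Pan and Z. Wang (2019). Constrained likelihood for reconstructing a directed acyclic Gaussian graph. \emph{Biometrika} 106, 109--125.
\par\endgroup

\section*{Appendix}
\renewcommand{\theequation}{A.\arabic{equation}}\setcounter{equation}{0}
\renewcommand{\thelem}{A.\arabic{lem}}

\subsection*{Analytical details}
Following Erd\H{o}s et al.\ (2013), we write $Y\prec B$, or $Y=O_\prec(B)$, if for all $\delta,L>0$ we have $P(|Y|>n^\delta B)\le n^{-L}$ for large $n$. The bound is uniform in the node, the set $S$ and all row indices. It is preserved by products, and by sums and maxima of polynomially many terms. It holds if $\|Y\|_r\le C_rB$ for all $r$. We use three standard inequalities.

\begin{itemize}
\item \emph{Rosenthal} (Pinelis, 1994). For independent centred vectors $Y_h$ in any Euclidean space and $r\ge2$,
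\[
\Big\|\,\big|\textstyle\sum_hY_h\big|\,\Big\|_r\le C_r\big\{(\textstyle\sum_h\E|Y_h|^2)^{1/2}+(\sum_h\E|Y_h|^r)^{1/r}\big\}.
\]
So if $\||Y_h|\|_r\le C_rB$ for all $r$, then $\sum_{h\le n}Y_h\prec(\sum_h\E|Y_h|^2)^{1/2}+B$. A $U$-statistic of order two is an average of means of $\lfloor n/2\rfloor$ independent terms. Its centred $L^r$ norm is therefore at most $C_rn^{-1/2}$ times the $L^r$ norm of its kernel.
\item \emph{Matrix Bernstein} (Tropp, 2012). For independent centred symmetric $k\times k$ matrices with $\|Y_h\|_{\rm op}\le B$ and $\|\sum_h\E Y_h^2\|_{\rm op}\le\sigma^2$,
\[
P\big(\|\textstyle\sum_hY_h\|_{\rm op}>t\big)\le2k\exp\{-t^2/(2\sigma^2+2Bt/3)\}.
\]
\item \emph{Poincar\'e} (Last and Penrose, 2017, Chapter 18). For independent $y_l\sim\text{Poisson}(\mu_l)$ and square integrable $\Phi(y)$, we have $\Var\Phi\le\sum_l\mu_l\E(\nabla_l\Phi)^2$. Here $\nabla_l\Phi$ is the change in $\Phi$ when $y_l$ increases by one.
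\end{itemize}

In this subsection we assume $H_0$ and Assumptions \ref{aind} and \ref{amom}. Number the nodes in a topological order of $E^0\cup D^0$, and let $\mathcal F_j$ be generated by the data columns before $j$. Fix $j\in T$ and $S\in\{V_j,V_j\cup D_j\}$. Write $\E_*$, $\Var_*$ and $\Cov_*$ for moments given $\mathcal F_j$.

Let $(x_h,\mu_h,y_h)$ be the value of $(x,\lambda_j,X_j)$ in row $h$, and put $\xi_h=y_h-\mu_h$. The rows are i.i.d. Given $\mathcal F_j$, the pairs $(x_h,\mu_h)$ are fixed and the $y_h$ are independent Poisson$(\mu_h)$. By Assumption \ref{amom}, $\|\theta^\top x\|_r\le C_r|\theta|$, and hence $\||x|\|_r\le C_r\sqrt k$ and $\eta\le Ck^3$. Put $q=k/n$ and $a=a(j,S)$. We use repeatedly that
\[
n^{-1}\le q\le n^{-\varepsilon},\qquad q+nq^3\le a .
\]

Give $\mathbb R^n$ the inner product $\ip{t}{t'}=\sum_h\mu_ht_ht'_h$, with norm $\|\cdot\|$. Products and functions of vectors act entrywise. Let $\Pi$ be the orthogonal projection onto $\mathcal L=\{(\theta^\top x_h)_{h\le n}:\theta\in\mathbb R^k\}$, and set
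\[
H=\frac1n\sum_h\mu_hx_hx_h^\top,\qquad z_{hl}=\frac1nx_h^\top H^{-1}x_l,\qquad z_h=(z_{hl})_{l\le n},\qquad\zeta=\max_hz_{hh}.
\]
Quantities involving an inverse are set to zero when it does not exist; this event is negligible by Lemma \ref{l1}(a). Otherwise
\[
(\Pi t)_h=\ip{z_h}{t},\qquad\ip{z_h}{z_l}=z_{hl},\qquad|z_{hl}|\le\zeta,\qquad\sum_h\mu_hz_{hh}=k .
\]
The minimizer defining $\gamma$ is $\theta_*=\E\lambda_j|x|^2x$, and $|\theta_*|\le(\E\lambda_j|x|^4)^{1/2}\le Ck$. Define
\[
\nu_h=\frac{\theta_*^\top x_h}{2n},\quad s_h=z_{hh}-2\nu_h,\quad\omega_h=\sum_l\mu_l|z_{hl}|^3,\quad A_m=\sum_{h,l}\mu_h\mu_lz_{hl}^m\quad(m=3,4).
\]

\begin{lem}[The design]\label{l1}
\leavevmode
\begin{itemize}
\item[(a)] $\mu_h,\xi_h\prec1$, $\|H-I\|_{\rm op}\prec\sqrt q$, $\zeta,\nu_h\prec q$, and $z_{hl}\prec\sqrt k/n$ for $h\ne l$.
\item[(b)] If $(t_l)_{l\ne h}$ is a function of the rows other than $h$ and $t_l\prec B$, then $\sum_{l\ne h}\mu_lz_{hl}t_l\prec B$.
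\item[(c)] $\omega_h\prec q^2$, $\|\omega\|\prec q\sqrt a$ and $A_4\prec qa$.
\item[(d)] $A_3=\alpha/n+\eta/n^2+O_\prec(\sqrt q\,a)$, $\|s\|^2=\gamma/n+O_\prec(\sqrt q\,a)$ and $\|\Pi s\|^2\prec qa$.
\end{itemize}
\end{lem}

\begin{proof}
(a) and (b). The moment bounds give $\mu_h,\xi_h\prec1$, $|x_h|^2\prec k$ and $\nu_h\prec q$. Truncate the summands of $H$ at $\mu_h|x_h|^2\le n^\delta k$. The probability that any summand changes, and the change in the mean, are $O(n^{-L})$ for every $L$. Matrix Bernstein with $B=2n^\delta k$ and $\sigma^2=n^{1+\delta}k$ gives $\|H-I\|_{\rm op}\prec\sqrt q$. Hence $\zeta\prec q$.

The matrix $H_{(h)}=H-\mu_hx_hx_h^\top/n$ is independent of row $h$ and also equals $I+O_\prec(\sqrt q)$. By the Sherman--Morrison formula, $H^{-1}x_h$ is $H_{(h)}^{-1}x_h$ times a scalar in $(0,1]$. Conditioning on the other rows, we get $z_{hl}\prec|H_{(h)}^{-1}x_l|/n\prec\sqrt k/n$. Likewise the sum in (b) has modulus at most $|x_h^\top\vartheta|$, where $\vartheta=(nH_{(h)})^{-1}\sum_{l\ne h}\mu_lx_lt_l$ is independent of $x_h$. Now (b) follows from
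\[
|\vartheta|^2\le\|H_{(h)}^{-1}\|_{\rm op}\;n^{-1}\sum_{l\ne h}\mu_lt_l^2\prec B^2 .
\]

(c) Separating the diagonal terms, (a) gives $\omega_h\prec q^3+q^{3/2}n^{-1/2}\le2q^2$. It also gives $\|\omega\|^2\prec nq^6+q^3\le q^2a$ and $A_4\prec nq^4+q^2\le qa$.

(d) We have $A_3=n^{-3}\|\sum_h\mu_h(H^{-1/2}x_h)^{\otimes3}\|_F^2$. All singular values of $(H^{-1/2})^{\otimes3}$ are $1+O_\prec(\sqrt q)$. Therefore
\[
A_3=\{1+O_\prec(\sqrt q)\}\;n^{-3}\sum_{h,l}\mu_h\mu_l(x_h^\top x_l)^3 .
\]
In the normalized sum, the diagonal terms give $\eta/n^2+O_\prec(k^3n^{-5/2})$. The other terms form a multiple of a $U$-statistic, whose kernel has mean $\alpha$ and $L^r$ norm at most $C_rk^{3/2}$. They give $(n-1)\alpha/n^2+O_\prec(q^{3/2})$. This proves the first claim.

Put $\Delta=H-I$, so that $H^{-1}=I-\Delta+\Delta H^{-1}\Delta$. We have $x_h^\top\Delta H^{-1}\Delta x_h\prec qk$. Also
\[
x_h^\top\Delta x_h=\frac{\mu_h|x_h|^4-|x_h|^2}{n}+\frac1n\sum_{l\ne h}\{\mu_l(x_h^\top x_l)^2-|x_h|^2\}\prec qk+\frac{k}{\sqrt n},
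\]
since the last summands are independent and centred given $x_h$. With $\rho_h=|x_h|^2-\theta_*^\top x_h$, it follows that $s_h=\rho_h/n+O_\prec(q^2+qn^{-1/2})$. Thus
\begin{equation}\label{srho}
\|s-\rho/n\|^2\prec nq^4+q^2\le qa .
\end{equation}
By the definition of $\theta_*$, $\E\mu_h\rho_h^2=\gamma$ and $\E\mu_h\rho_hx_h=0$. The variables $\mu_h\rho_h^2/k^2$ and $\mu_h|x_h|^2/k$ have bounded moments of every order. Truncating them gives $\E\mu_h^2\rho_h^4\prec k^2\gamma+1/n$ and $\E\mu_h^2\rho_h^2|x_h|^2\prec k\gamma+1/n$. By Rosenthal's inequality,
\[
\|\rho\|^2-n\gamma\prec k\sqrt{n\gamma}+k^2,\qquad\Big|\sum_h\mu_h\rho_hx_h\Big|^2\prec nk\gamma+k^3 .
\]
Since $\sqrt{q\gamma/n}\le a$, the first bound gives $\|\rho/n\|^2=\gamma/n+O_\prec(\sqrt q\,a)$. The second gives $\|\Pi\rho/n\|^2\prec q\gamma/n+q^3\le qa$. Together with \eqref{srho}, these prove the other two claims.
\end{proof}

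Let $W=2\{\max l_j-l_j(\beta^0_{\cdot j})\}$, where the maximum is over columns with parents in $S$ and entries bounded by $n$. Put $\phi(t)=e^t-1-t$ and $u=\sum_l\xi_lz_l\in\mathcal L$. For $t\in\mathcal L$ we have $\ip ut=\sum_h\xi_ht_h$. So adding $t\in\mathcal L$ to the true linear predictor changes $l_j$ by
\[
f(t)=\ip ut-\ip{1}{\phi(t)} .
\]
Our approximate maximizer is $v=u-\nu\in\mathcal L$. The shift $\nu$ nearly cancels $\log\E_*e^{u_h}\approx z_{hh}/2$. Define
\[
w=e^v-1-u=\phi(v)-\nu,\qquad G=-\Pi w,\qquad R_0=\|u\|^2-2\ip1{\phi(v)},\qquad R=R_0+\|G\|^2 .
\]

The Poisson generating function gives $\log\E_*e^{tu_h}=\sum_l\mu_l\phi(tz_{hl})$. We have $\phi(t)\le t^2$ for $|t|\le1$. When $\zeta\le1$, taking $t=\pm\zeta^{-1/2}$ therefore gives $\E_*\exp(|u_h|/\sqrt\zeta)\le2e$. A union bound yields, for every fixed $r$,
\begin{equation}\label{tail}
|u|_\infty,\ |v|_\infty\prec\sqrt q,\qquad\E_*e^{r|v|_\infty}\prec1,\qquad\E_*|v|_\infty^r\prec q^{r/2},\qquad\E_*|w|_\infty^r\prec q^r .
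\end{equation}

\begin{lem}[Expansion at one node]\label{l2}
$W=\|u\|^2-2\ip\nu u+R+O_\prec(\sqrt q)\|G\|^2$.
\end{lem}

\begin{proof}
We first show that $|G|_\infty\prec\sqrt q$ by leaving out one row, a device used for likelihood ratios by Sur et al.\ (2019). Let $u^{(h)}_l=x_l^\top(nH_{(h)})^{-1}\sum_{i\ne h}x_i\xi_i$. Subtracting the normal equations gives
\[
u-u^{(h)}=(\xi_h-\mu_hu_h^{(h)})\,z_h .
\]
Coordinate $h$ reads $(1-\mu_hz_{hh})u_h^{(h)}=u_h-z_{hh}\xi_h$, so $u_h^{(h)}\prec\sqrt q$. Thus $u_l-u_l^{(h)}\prec|z_{hl}|$.

For $l\ne h$, the number $t_l=\exp(u_l^{(h)}-\nu_l)-1$ does not depend on row $h$, and $t_l\prec\sqrt q$. Lemma \ref{l1}(b) gives
\[
\ip{z_h}{e^v-1}=\mu_hz_{hh}(e^{v_h}-1)+\sum_{l\ne h}\mu_lz_{hl}t_l+O_\prec(z_{hh})\prec\sqrt q .
\]
Hence $G_h=u_h-\ip{z_h}{e^v-1}\prec\sqrt q$.

For $t\in\mathcal L$ we have the identity
\[
f(v+t)-f(v)=\ip Gt-\ip{e^v}{\phi(t)} .
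\]
At $t=G$ the right side is $\{\frac12+O_\prec(\sqrt q)\}\|G\|^2$. For an upper bound, maximize it over all of $\mathbb R^n$, one coordinate at a time. The maximum is $\ip{e^v}{\phi^*(Ge^{-v})}$, where
\[
\phi^*(t)=(1+t)\log(1+t)-t=t^2/2+O(|t|^3)\qquad(|t|\le1/2).
\]
This too equals $\{\frac12+O_\prec(\sqrt q)\}\|G\|^2$.

It remains to check that $v+G$ is admissible. Write $(v+G)_h=\theta^\top x_h$. Then $n\theta^\top H\theta=\|v+G\|^2\prec nq$, so $\E\lambda_j(\theta^\top x)^2=|\theta|^2\prec q$ with $\theta$ held fixed. By Assumption \ref{amom}, the corresponding change in $\beta^0_{\cdot j}$ has squared norm $O_\prec(k)$. The new entries are thus bounded by $n$, except with probability $O(n^{-L})$ for every $L$. Therefore $W=2f(v)+\{1+O_\prec(\sqrt q)\}\|G\|^2$. Finally, $2f(v)=\|u\|^2-2\ip\nu u+R_0$.
\end{proof}

\begin{lem}[Mean and variance of the remainder]\label{l3}
We have
\[
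\E_*\|G\|^2=\tfrac12A_3+O_\prec(qa),\qquad\E_*R=b(j,S)+O_\prec(\sqrt q\,a),\qquad\Var_*R\le CA_3+O_\prec(qa).
\]
\end{lem}

\begin{proof}
We may assume $\zeta\le1$ and $|\nu|_\infty\le1$. Put
\[
g_h=\log\E_*e^{v_h}=\sum_l\mu_l\phi(z_{hl})-\nu_h=\tfrac12s_h+O(\omega_h).
\]
By Lemma \ref{l1}, $|g|_\infty\prec q$, $\|g\|\prec\sqrt a$ and $\|g-s/2\|\prec q\sqrt a$.

\emph{Step 1: the mean of $R_0$.} We have $\E_*\|u\|^2=k$ and $\E_*\phi(v)=e^g-1+\nu=(g+\nu)+\phi(g)$. Moreover
\[
\ip1{g+\nu}=\sum_{h,l}\mu_h\mu_l\phi(z_{hl})=\frac k2+\frac{A_3}6+O(A_4),\qquad\ip1{\phi(g)}=\frac{\|s\|^2}8+O_\prec(qa).
\]
Hence
\begin{equation}\label{mR0}
\E_*R_0=-\tfrac13A_3-\tfrac14\|s\|^2+O_\prec(qa).
\end{equation}

\emph{Step 2: the mean of $\|G\|^2$.} Since $\E_*w=e^g-1$,
\begin{equation}\label{mG}
\E_*\|G\|^2=\|\Pi(e^g-1)\|^2+\sum_{h,l}\mu_h\mu_lz_{hl}\Cov_*(w_h,w_l).
\end{equation}
The first term is $O_\prec(qa)$, because $\|e^g-1-s/2\|\prec q\sqrt a$ and $\|\Pi s\|^2\prec qa$.

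Let $\tilde z_{hl}=\ip{e^{z_h}-1}{e^{z_l}-1}$. The generating function gives
\[
\Cov_*(e^{v_h},e^{v_l})=e^{g_h+g_l}(e^{\tilde z_{hl}}-1),\qquad\Cov_*(e^{v_h},u_l)=e^{g_h}\ip{e^{z_h}-1}{z_l},
\]
and $\Cov_*(u_h,u_l)=\ip{z_h}{z_l}$. With the vectors $\psi_h=e^{g_h}(e^{z_h}-1)-z_h$, these combine to
\begin{equation}\label{cov}
\Cov_*(w_h,w_l)=\ip{\psi_h}{\psi_l}+e^{g_h+g_l}\phi(\tilde z_{hl}).
\end{equation}
As $\Pi$ is an orthogonal projection, the contribution of $\ip{\psi_h}{\psi_l}$ to \eqref{mG} lies between $0$ and $\sum_h\mu_h\|\psi_h\|^2$. Entry $l$ of $\psi_h$ is $O(|g_h||z_{hl}|+z_{hl}^2)$. So this contribution is $O(\zeta\|g\|^2+A_4)=O_\prec(qa)$.

For the second term of \eqref{cov}, define the operator $(\Psi t)_l=\ip{\phi(z_l)}t$. Its kernel is symmetric and nonnegative, and $\sum_h\mu_h\phi(z_{hl})\le\zeta$. Schur's test gives $\|\Psi t\|\le\zeta\|t\|$. Now
\[
\tilde z_{hl}-z_{hl}=(\Pi\phi(z_h))_l+(\Pi\phi(z_l))_h+(\Psi\phi(z_h))_l,\qquad\sum_h\mu_h\|\phi(z_h)\|^2\le A_4 .
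\]
Therefore $\sum_{h,l}\mu_h\mu_l(\tilde z_{hl}-z_{hl})^2\le9A_4$. Also $|\tilde z_{hl}|\le C\zeta$, so
\[
\phi(\tilde z_{hl})=\tfrac12z_{hl}^2+O\big(|z_{hl}|^3+|z_{hl}||\tilde z_{hl}-z_{hl}|+(\tilde z_{hl}-z_{hl})^2\big).
\]
By the Cauchy--Schwarz inequality,
\[
\sum_{h,l}\mu_h\mu_lz_{hl}e^{g_h+g_l}\phi(\tilde z_{hl})=\tfrac12A_3+O(A_4+\|g\|\|\omega\|)=\tfrac12A_3+O_\prec(qa).
\]
This proves the first claim. Adding \eqref{mR0} gives $\E_*R=A_3/6-\|s\|^2/4+O_\prec(qa)$. The second claim follows from Lemma \ref{l1}(d).

\emph{Step 3: the variance.} Increasing $y_l$ by one adds $z_l$ to both $u$ and $v$. Thus
\begin{align*}
\nabla_lR_0&=2G_l+\ip1{z_l^2}-2\ip{e^v}{\phi(z_l)}\\
&=2G_l-\ip u{z_l^2}+O\big(|w|_\infty z_{ll}+e^{|v|_\infty}\omega_l\big).
\end{align*}
By \eqref{tail}, the last term has conditional second moment $O_\prec(q^4)$. Also
\[
\sum_l\mu_l\E_*\ip u{z_l^2}^2=\sum_l\mu_l\|\Pi(z_l^2)\|^2\le A_4 .
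\]
Since $nq^4\le qa$, the Poincar\'e inequality gives $\Var_*R_0\le12\E_*\|G\|^2+O_\prec(qa)$.

Next, $\nabla_lw=(e^v-1)z_l+e^v\phi(z_l)$, and so
\[
\nabla_l\|G\|^2=-2\big(\Pi[(e^v-1)G]\big)_l-2\big(\Psi[e^vG]\big)_l+\|\Pi\nabla_lw\|^2 .
\]
The last term is at most $2|e^v-1|_\infty^2\zeta+2e^{2|v|_\infty}\zeta^3$, which has conditional second moment $O_\prec(q^4)$. Hence
\[
\Var_*\|G\|^2\le C\,\E_*\big[(|e^v-1|_\infty^2+\zeta^2e^{2|v|_\infty})\|G\|^2\big]+O_\prec(qa).
\]
Split the expectation according to whether $|v|_\infty\le n^\delta\sqrt q$, for small $\delta>0$. The first part is at most $Cn^{2\delta}(q+\zeta^2)\E_*\|G\|^2$. The second is $O_\prec(n^{-L})$ for every $L$, by \eqref{tail}, $\|G\|\le\|w\|$ and H\"older's inequality. So $\Var_*\|G\|^2\prec qa$, and the third claim follows.
\end{proof}

\subsection*{Technical proofs}
Let $\mathcal O_0$ and $\mathcal O_a$ be the sets of $\beta$ with $|\beta|_\infty\le n$ and with $E(\beta)\subseteq E^0$ and $E(\beta)\subseteq E^0\cup D^0$, respectively. Under $H_0$ and Assumption \ref{aind}, $\mathcal O_0\subseteq\mathcal B_0$ and $\mathcal O_a\subseteq\mathcal B_a$. The next proof uses the affinity bound of Wong and Shen (1995) and Shen et al.\ (2012), applied only to the columns in which a competitor is wrong.

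\begin{lem}[Reduction to the oracle]\label{l4}
Under the assumptions of Theorem \ref{t1}, the following holds with probability tending to one. Every maximizer of $l$ over $\mathcal B_a$ lies in $\mathcal O_a$, and every maximizer over $\mathcal B_0$ has link set $E^0$.
\end{lem}

\begin{proof}
Let $\beta$ be a maximizer and $m=|E^0\setminus E(\beta)|$. As $\kappa=|E^0|$, at most $m$ links of $\beta$ lie outside $E^0\cup F$; call them extra. If $m=0$ there are none, and acyclicity forces every link of $\beta$ in $F$ to be testable. So it suffices to exclude $m\ge1$. Note that $K$ is nondecreasing, and that $K(m)\ge m$ because the missing links enter at most $m$ nodes.

Let $J$ consist of $J_0$ and the nodes entered by a missing or extra link. For $j\notin J$, the parent set of $j$ in $\beta$ lies between $V_j$ and $V_j\cup D_j$. Let $\beta'$ take its columns in $J$ from $\beta$ and the others from $\beta^0$. Let $\beta''$ make the opposite choice. Then $E(\beta')\subseteq E(\beta)$ and $\beta''\in\mathcal O_a$, and $\beta''\in\mathcal O_0$ if $\beta\in\mathcal B_0$. Since $\beta$ is a maximizer,
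\[
l(\beta')-l(\beta^0)=l(\beta)-l(\beta'')\ge0 .
\]

Round the entries of $\beta'$ in the columns $J$ down to multiples of $\delta=(np)^{-3}$. The result $\beta^*$ lies in $\mathcal B_a$ and misses at least $m$ true links. The counts are nonnegative, so no rate increases, and
\[
l(\beta^*)\ge l(\beta')-\delta\sum_h\Big(1+\sum_jX_{hj}\Big)^2 .
\]
The subtracted term does not depend on $\beta$ and has mean $O(\delta np^2)=o(1)$. Outside an event of vanishing probability, we thus have $l(\beta^*)\ge l(\beta^0)-1$.

For a fixed $\beta^*\in\mathcal B_a$ missing at least $m$ links, Markov's inequality and Assumption \ref{asep} give
\[
P\{l(\beta^*)\ge l(\beta^0)-1\}\le e^{1/2}\aff(\beta^*)^n\le e^{1/2}(np)^{-15K(m)} .
\]
There are at most $p^{4m}$ choices of the missing and extra links. Given these, $\beta^*$ has at most $K(m)+m\le2K(m)$ free entries, each with at most $(np)^5$ values. So there are at most $(np)^{14K(m)}$ candidates. The union bound is $e^{1/2}\sum_{m\ge1}(np)^{-m}\to0$.
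\end{proof}

From now on, superscripts $1$ and $0$ on nodewise quantities refer to $S=V_j\cup D_j$ and $S=V_j$. Let $\bar\mu=\max(1,\mu_1,\dots,\mu_n)$. Let $\Omega_j\in\mathcal F_j$ be the event that, for both sets $S$, the matrix $H$ is invertible and
\begin{equation}\label{good}
\bar\mu\zeta\le n^{-\varepsilon/2},\qquad|\E_*R-b(j,S)|\le n^{-\varepsilon/3}a(j,S),\qquad\E_*\|G\|^2+\Var_*R\le Ca(j,S).
\end{equation}
We have $|T|\le D\le n^C$. So Lemmas \ref{l1} and \ref{l3} give $\sum_{j\in T}P(\Omega_j^c)\to0$, if the constant in \eqref{good} is large enough. Put $Q_{(j)}=\|u^1\|^2-\|u^0\|^2$ and $Q_n=\sum_{j\in T}Q_{(j)}$.

\begin{lem}[The quadratic part]\label{l5}
If $D\ge1$, then $\sup_t|P(Q_n\le t)-P(\chi^2_D\le t)|\to0$.
\end{lem}

\begin{proof}
We use Lindeberg replacement for a multilinear form, as in Rotar' (1979). Work given $\mathcal F_j$, on $\Omega_j$. The kernel $\bar z=z^1-z^0$ belongs to an orthogonal projection of rank $d_j$, and $\bar z_{hh}\le\zeta=\max_hz^1_{hh}$. Write
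\[
Q_{(j)}-d_j=U+Y,\qquad U=\sum_{h\ne l}\bar z_{hl}\xi_h\xi_l,\qquad Y=\sum_h\bar z_{hh}(\xi_h^2-\mu_h).
\]
If the $\xi_h$ are replaced by independent $N(0,\mu_h)$ variables, $Q_{(j)}$ becomes exactly $\chi^2_{d_j}$. In both the Poisson and the Gaussian version, $\E_*Y=0$, $\E_*U^2\le2d_j$ and $\E_*Y^2\le3\bar\mu\zeta d_j$. So in both,
\[
|\E_*e^{i\theta(U+Y)}-\E_*e^{i\theta U}|\le|\theta|\,|\E_*(e^{i\theta U}-1)Y|+\tfrac12\theta^2\E_*Y^2\le C\theta^2(\bar\mu\zeta)^{1/2}d_j .
\]

Now replace the $\xi_h$ in $U$ one at a time. The form $U$ is affine in $\xi_h$, with slope $2\sum_{l\ne h}\bar z_{hl}\xi_l$. At any stage, this sum has fourth moment at most $3\bar z_{hh}^2+\sum_l\mu_l\bar z_{hl}^4\le4\bar z_{hh}^2$. The two versions of $\xi_h$ share their first two moments, and their third absolute moments are at most $2\mu_h\bar\mu^{1/2}$. By Taylor's theorem, the total change in $\E_*e^{i\theta U}$ is at most
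\[
C|\theta|^3\bar\mu^{1/2}\sum_h\mu_h\bar z_{hh}^{3/2}\le C|\theta|^3(\bar\mu\zeta)^{1/2}d_j .
\]

Take $\theta=t/\sqrt D$, and condition successively from the last node to the first. This gives
\[
\big|\E e^{it(Q_n-D)/\sqrt D}-\E e^{it(\chi^2_D-D)/\sqrt D}\big|\le C(t^2+|t|^3)n^{-\varepsilon/4}+2\sum_{j\in T}P(\Omega_j^c)\to0 .
\]
Every subsequence has a further subsequence on which $D$ is constant or tends to infinity. Along it, both standardized variables have the same continuous limit law. P\'olya's theorem finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t1} and Corollary \ref{c1}]
Lemma \ref{l4} gives the corollary. It also gives (i), since $\mathcal O_a=\mathcal O_0$ when $D=0$.

The oracle problems split over the columns. So with probability tending to one, $2lr=\sum_{j\in T}(W^1-W^0)$. By Lemma \ref{l2} and a union bound over $T$, with probability tending to one,
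\[
2lr=Q_n-2\sum_{j\in T}\sum_h(\nu^1_h-\nu^0_h)\xi_h+\sum_{j\in T}(R^1-R^0)+O\Big(n^{-\varepsilon/3}\sum_{j\in T}(\|G^1\|^2+\|G^0\|^2)\Big).
\]
All the events $\Omega_j$ occur with probability tending to one. By \eqref{good} and Markov's inequality, the last term is $O_P(n^{-\varepsilon/3}a_n)$. The variables $\mathbb I_{\Omega_j}\{R^1-R^0-\E_*(R^1-R^0)\}$ are martingale differences with total variance at most $Ca_n$. Hence
\[
\sum_{j\in T}(R^1-R^0)=b_n+O_P(\sqrt{a_n}+n^{-\varepsilon/3}a_n).
\]

It remains to bound the linear term. After an orthogonal change of coordinates we may write $x^1=(x^0,x^\perp)$, with $x^\perp\in\mathbb R^{d_j}$. Let $\Pi_*$ be the projection of $L^2(\lambda_j\,dP)$ onto the span of the coordinates of $x^1$. Then
\[
\theta_*^{1\top}x^1-\theta_*^{0\top}x^0=\Pi_*|x^\perp|^2+\Pi_*\big(|x^0|^2-\theta_*^{0\top}x^0\big).
\]
Its squared norm is at most $2\E\lambda_j|x^\perp|^4+2\gamma^0\le Cd_j^2+2\gamma^0$. The summands of the linear term are centred and uncorrelated. Its variance is therefore at most
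\[
\sum_{j\in T}(Cd_j^2+2\gamma^0)/n\le Cn^{-\varepsilon}D+2a_n .
\]
With Lemma \ref{l5}, this proves (ii).
\end{proof}

\begin{proof}[Proof of Theorem \ref{t2}]
We have $|b_n|\le Ca_n$. So if $a_n=o(\sqrt D)$, then \eqref{exp} gives $2lr=Q_n+o_P(\sqrt D)$. The subsequence argument of Lemma \ref{l5} then gives \eqref{W}. In this proof $x_{(i)}$ denotes coordinate $i$ of $x$.

(i) We have $\gamma\le\E\lambda_j|x|^4\le Ck^2$. Bessel's inequality gives $\alpha\le\sum_{i,i'}\E\lambda_jx_{(i)}^2x_{(i')}^2\le Ck^2$. Thus $a_n\le C\sum_Tk_j^2/n$.

(ii) Assumption \ref{adep} passes to the subvector $x^0$. The constants lie in the span of the coordinates of $x$, so
\[
\gamma\le\E\lambda_j(|x|^2-\E|x|^2)^2\le Ck .
\]
Let $M_i=\E\lambda_jx_{(i)}(xx^\top-\E xx^\top)$. Then
\[
\|M_i\|_F^2=\E\lambda_jx_{(i)}(x^\top M_ix-\E x^\top M_ix)\le C\|M_i\|_F ,
\]
so $\|M_i\|_F\le C$. Also $|\E\lambda_jx|^2\le\E\lambda_j$ and $\|\E xx^\top\|_{\rm op}\le C$. Hence
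\[
\alpha\le2\sum_i\|M_i\|_F^2+2|\E\lambda_jx|^2\|\E xx^\top\|_F^2\le Ck .
\]
Thus $a_n\le C\sum_T(k_j/n+k_j^3/n^2)$.

(iii) Put $\Lambda=\sum_jd_j^3/n^2$. As $k_j\le Cd_j$, we have $a_n\le C(D/n+\Lambda)$. Since $D/n=o(\sqrt D)$, condition \eqref{sharp} is sufficient.

For necessity, use $|x^1|^6\ge|x^0|^6+|x^\perp|^6$ and H\"older's inequality:
\[
\eta^1-\eta^0\ge\E\lambda_j^2|x^\perp|^6\ge\frac{(\E\lambda_j|x^\perp|^2)^3}{(\E\lambda_j^{1/2})^2}\ge cd_j^3 .
\]
So $b_n\ge c\Lambda-CD/n$. Suppose that $\Lambda/\sqrt D$ is bounded away from zero along a subsequence. Since $\Lambda\le n^{-2\varepsilon}D$, along it we have $D\to\infty$ and $a_n=o(D)$. Also $D/n=o(\Lambda)$ and $a_n=O(\Lambda)$. All error terms in \eqref{exp} are then $o_P(\Lambda)$, and $2lr\ge Q_n+c\Lambda/2$ with probability tending to one. As $(Q_n-D)/\sqrt{2D}\xrightarrow{d}N(0,1)$, \eqref{W} fails. If $\Lambda/\sqrt D\to\infty$, then $(2lr-D)/\sqrt D\to\infty$ in probability.

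(iv) Here $x^0=1$ and $x^1=(1,(Z_i)_{i\in D_j})$. The $Z_i=X_i-1$ are independent, with $\E Z_i^2=\E Z_i^3=1$ and $\E Z_i^4=4$. The residual of $|x^1|^2$ is $\sum_i(Z_i^2-Z_i-1)$. Therefore
\[
(\alpha^1,\gamma^1,\eta^1)=\big(1+4d_j,\ 2d_j,\ d_j^3+O(d_j^2)\big),\qquad(\alpha^0,\gamma^0,\eta^0)=(1,0,1).
\]
It follows that $b_n=\{1+o(1)\}\ell_n\sqrt D/6$ and $a_n=O(\ell_n\sqrt D)=o(D)$. By \eqref{exp},
\[
2lr=Q_n+\{1+o_P(1)\}\ell_n\sqrt D/6+o_P(\sqrt D).
\]
Since $\ell_n=o(\sqrt D)$, we have $D\to\infty$ along any subsequence on which $\ell_n$ is bounded away from zero. Both claims follow.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p1}]
All rates are at most a constant $\bar\lambda$. Realize the model as $X_j=N_j(\lambda_j)$, with independent unit Poisson processes $N_j$. Then $X_j\le N_j(\bar\lambda)$. So $X_j$ and $1/\lambda_j$ have bounded moments of every order. Put $\bar X=X-\E X$.

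We use the coupling of Wu (2005). Let $X^{(i)}$ be obtained by replacing $N_i$ with an independent copy, and let $\delta_{ij}(r)=\|X_j-X_j^{(i)}\|_r$. This vanishes unless $j$ is $i$ or a descendant of $i$. On a path, the two versions agree from the first node $l$ after $i$ with $N_l(\bar\lambda)=0$ onward, so $\delta_{ij}(r)$ decays geometrically in the distance. In the other components, each node has boundedly many ancestors and descendants. So the matrix $\delta(r)$ has bounded row and column sums, and hence bounded operator norm.

Burkholder's inequality for the Doob martingale, with Minkowski's and Jensen's inequalities, gives
\[
\|\Phi(X)-\E\Phi(X)\|_r^2\le C_r\sum_i\|\Phi(X)-\Phi(X^{(i)})\|_r^2\qquad(r\ge2).
\]
For linear $\Phi$ this yields $\|\theta^\top\bar X\|_r\le C_r|\theta|$. For $\Phi=\bar X^\top M\bar X$ with $M$ symmetric,
\[
\Phi(X)-\Phi(X^{(i)})=\sum_j(X_j-X_j^{(i)})\,M_{j\cdot}(\bar X+\bar X^{(i)}).
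\]
Its $L^4$ norm is at most $C\sum_j\delta_{ij}(8)|M_{j\cdot}|$. Hence $\|\Phi-\E\Phi\|_4\le C\|M\|_F$.

Next we bound the covariance from below. Call two nodes neighbours if they are adjacent or share a child. Colour the nodes with boundedly many colours so that neighbours differ. Given all variables outside one colour class, those inside are independent. With probability at least $c$, all neighbours of $j$ equal zero. In that case the conditional mass function of $X_j$ is within constant factors of that of Poisson$(e^{\beta^0_{0j}})$, so its variance is at least $c$. Choosing the class that carries the largest share of $|\theta|^2$, we get $\Var(\theta^\top X)\ge c|\theta|^2$.

For $A=\theta_0+\theta^\top\bar X_S$, every norm $\|A\|_r$ is therefore comparable to $|(\theta_0,\theta)|$. So is $(\E\lambda_jA^2)^{1/2}$, because $\lambda_j\le\bar\lambda$ and
\[
\|A\|_2^2\le(\E\lambda_jA^2)^{1/2}\|\lambda_j^{-1/2}\|_4\|A\|_4 .
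\]
Undoing the centring multiplies the squared norm of the coefficients by at most $Ck_j=o(n)$. This proves Assumption \ref{amom}. Finally, $x$ is the image of $(1,\bar X_S)$ under a matrix of bounded norm. The bounds for linear and quadratic forms then give Assumption \ref{adep}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p2}]
Here $J_0=\emptyset$. Let $\beta\in\mathcal B_a$ miss $m\ge1$ true links, and let $S_j$ be the parent set of $j$ in $\beta$. Call $j$ the head of the link $(i,j)$. Say that two missing links conflict if an endpoint of one lies in $S_j$, where $j$ is the head of the other. There are at most $m+K(m)\le2K(m)$ conflicts. By Tur\'an's theorem, a graph with $m$ vertices and $N$ edges has an independent set of size at least $m^2/(m+2N)$. So there is a conflict-free set $I$ of missing links with
\[
|I|\ge\max\{1,\ m^2/(5K(m))\}.
\]

Under $P_{\beta^0}$, the heads of the links in $I$ are i.i.d.\ with a fixed law $\pi$. They are independent of the variables that are not endpoints of links in $I$, and these include all their sets $X_{S_j}$. The law $\pi$ is a nondegenerate Poisson mixture, so its total variation distance $c_0$ from the Poisson family is positive.

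Let $P'$ be proportional to $(P_\beta P_{\beta^0})^{1/2}$. Write $P'_j$ and $P_{\beta,j}$ for the conditional laws of $X_j$ given $X_{S_j}$; the latter is Poisson. The chain rule and convexity of relative entropy, followed by Pinsker's inequality, give
\begin{align*}
-2\log\aff(\beta)&=\KL(P'\|P_{\beta^0})+\KL(P'\|P_\beta)\\
&\ge\sum_{(i,j)\in I}\E_{P'}\big\{\KL(P'_j\|\pi)+\KL(P'_j\|P_{\beta,j})\big\}\ge c_0^2|I| .
\end{align*}

It remains to show that $K(m)/|I|=o(n/\log(np))$ uniformly in $m$. We have $K(m)\le4m+|F|$. So $K(m)/|I|\le5|F|$ if $m\le|F|$, and $K(m)/|I|\le5K(m)^2/m^2\le125$ otherwise. This settles the first case. In the second case, $K(m)\le2m(2+\max_jf_j)$ gives $K(m)/|I|\le20(2+\max_jf_j)^2$.
\end{proof}
\end{document}
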